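# The Slowest Decay of Averaged Sampling Numbers for Model Classes of Given Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parhi and Adcock bounded the averaged sampling numbers of a star-shaped class with uniform-norm entropy numbers of order $n^{-\alpha}$ by $n^{-\alpha/(2\alpha+1)}$. We determine how far this can be improved when the class and the sampling measure are fixed. For every $\alpha>0$ we find the slowest possible rate, in the following sense: some class is at least this slow for all large $n$, while every class, under every measure, is at least this fast for infinitely many $n$. For star-shaped classes and $\alpha>1/2$, this rate is $n^{-1/2}(\log\log n)^{1/2-\alpha}$. Convexity changes the answer exactly when $\alpha>1$, where it becomes $n^{-1/2}(\log n)^{1-\alpha}$. We also settle the case of Hilbert balls. Finally, we construct Hilbert balls on which minimum-norm interpolation has error at least $n^{-1/2-o(1)}$, although the averaged sampling numbers are $O(e^{-cn^{1/3}})$.**

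***Index Terms*—Lower bounds, metric entropy, minimum-norm interpolation, sampling numbers.**

## I. Introduction

Averaged sampling numbers describe how well a function from a model class can be recovered from its exact values at random points. Parhi and Adcock [15] bounded them using only the entropy numbers of the class, and asked when their bound is sharp.

There are two ways to test a bound of this kind. One may choose a new hard class for each sample size, or ask for a single class and measure that remain hard as the sample grows. A rate of decay refers to the second situation, which is the subject of this paper. The distinction matters because being hard at many sample sizes costs entropy. We compute this cost up to constants and show that it depends on the geometry of the class.

### A. Main Contributions

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $\mathrm C(\Omega)$ be the space of bounded continuous functions with the uniform norm. A *model class* is a compact set $\mathcal F\subset\mathrm C(\Omega)$. Its entropy number $\varepsilon_n(\mathcal F)$ is the infimum of the radii for which $2^n$ balls cover $\mathcal F$. We call $\mathcal F$ a *Banach ball* or a *Hilbert ball* if it is the unit ball of a space of that kind.

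Let $x_1,x_2,\dots$ be i.i.d. with law $\mu$, and put $X_n=\{x_1,\dots,x_n\}$. The averaged sampling number is

$$s_n=\inf_{\widehat f}\sup_{f_0\in\mathcal F}\mathbf E\|f_0-\widehat f\|_{\mathrm L^2_\mu},$$

where $\widehat f$ ranges over measurable functions of $(x_i,f_0(x_i))_{i\le n}$. Every interpolant from $\mathcal F$ has expected error at most

$$\Delta_n=\Big(\mathbf E\sup\big\{\|f-g\|_{\mathrm L^2_\mu}^2: f,g\in\mathcal F,\ f=g\text{ on }X_n\big\}\Big)^{1/2}.$$

In particular, $s_n\le\Delta_n$. Both sequences are nonincreasing.

**Table I. The slowest rates $\rho_n$.**

| Range | Star-shaped classes | Banach balls | Hilbert balls |
|---|---|---|---|
| $\alpha<\frac12$ | $n^{-\alpha}$ | $n^{-\alpha}$ | $n^{-1/2}(\log\log n)^{-\alpha}$ |
| $\alpha=\frac12$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log\log n)^{-1/2}$ |
| $\frac12<\alpha\le1$ | $n^{-1/2}(\log\log n)^{1/2-\alpha}$ | $n^{-1/2}(\log\log n)^{1/2-\alpha}$ | $n^{-1/2}(\log n)^{1/2-\alpha}$ |
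| $\alpha>1$ | $n^{-1/2}(\log\log n)^{1/2-\alpha}$ | $n^{-1/2}(\log n)^{1-\alpha}$ | $n^{-1/2}(\log n)^{1/2-\alpha}$ |

**Theorem 1.** *Fix $\alpha>0$ and a family in Table I, and let $\rho_n$ be the corresponding entry.*

*(i) Let $\mathcal F$ belong to the family and satisfy $\varepsilon_n(\mathcal F)\lesssim n^{-\alpha}$. There is a constant $C$ such that, for every $\mu$ and every $m\ge2$, the bound $s_n\le C\rho_n$ holds for at least half of the sizes $n=2^{m+1},2^{m+2},\dots,2^{2m}$. For the first two families and $\alpha\le1/2$, it holds for all $n\ge2$.*

*(ii) For every nonatomic $\mu$, the family contains a class with $\varepsilon_n(\mathcal F)\asymp n^{-\alpha}$ and $s_n\gtrsim\rho_n$ for all large $n$.*

The entries smaller than $n^{-1/2}$ come from a more precise result, which identifies every lower bound that can occur. For a nonnegative sequence $(u_j)_{j\ge0}$, let

$$u_m^*=\sup_{|J|=m}\min_{j\in J}u_j,\qquad m\ge1,$$

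be its nonincreasing rearrangement. We consider three settings.

- **(a)** Star-shaped classes with $\alpha>1/2$, or Banach balls with $1/2<\alpha\le1$. Put $w_m=(\log(m+1))^{1/2-\alpha}$.
- **(b)** Balls of Banach spaces of Rademacher type $q\in[1,2]$, with $\alpha>1/q$. Put $w_m=m^{1/q-\alpha}$.
- **(c)** Hilbert balls with $\alpha\le1/2$. Put $w_m=(\log(m+1))^{-\alpha}$.

Every Banach space has type $1$, and every Hilbert space has type $2$.

**Theorem 2.** *Fix one of these settings and write $a_j=2^{j/2}s_{2^j}$.*

*(i) If $\mathcal F$ is of the given kind and $\varepsilon_n(\mathcal F)\lesssim n^{-\alpha}$, then $a_m^*\lesssim w_m$, uniformly in $\mu$. In (a) and (b), the same holds with $\Delta_n$ in place of $s_n$.*

*(ii) If $u_m^*\lesssim w_m$ and $\mu$ is nonatomic, then some class of the given kind has $\varepsilon_n(\mathcal F)\asymp n^{-\alpha}$ and $a_j\gtrsim u_j$ for all $j$. In (b), its space is isometric to $\ell^q$.*

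*Remark 3.* In these settings $s_n=o(n^{-1/2})$, and no faster rate holds for all classes and all $n$. Indeed, given $\delta_n\to0$, placing the values $w_m$ at sufficiently sparse indices in (ii) gives $s_n\ge\delta_nn^{-1/2}$ infinitely often. The exceptional sample sizes in Theorem 1(i) are therefore unavoidable.

The bound of [15] is attained by minimum-norm interpolation. Our last theorem shows that this algorithm can be very far from attaining $s_n$ itself.

**Theorem 4.** *Let $\alpha>0$, let $\mu$ be nonatomic, and take $\rho_n$ from the last column of Table I. There is a Hilbert ball with $\varepsilon_n(\mathcal F)\asymp n^{-\alpha}$ whose minimum-norm interpolants $\widehat f_n$ satisfy, for some $c>0$ and all large $n$,*

$$\sup_{f_0\in\mathcal F}\mathbf E\|f_0-\widehat f_n\|_{\mathrm L^2_\mu}\gtrsim\rho_n,\qquad\text{while}\qquad s_n\lesssim e^{-cn^{1/3}}.$$

### B. Relation to Existing Work

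The powers of $n$ in our upper bounds can be obtained from earlier work, and we do not claim them as new. The optimistic rates of Srebro, Sridharan and Tewari [17], combined with Dudley's inequality, give $n^{-\min\{\alpha,1/2\}}$ up to logarithms. Online-to-batch conversion gives $s_n\lesssim n^{-1/2}$ from [6] for Hilbert balls, and from the recent entropy bound of Doron-Arad, Mehalel and Mossel [7] when $\alpha>1/2$. Related entropy bounds appear in [9] for the $\mathrm L^1$ error and in [12], [14], [18] for optimally placed points.

Our contribution is the behavior below $n^{-1/2}$. To our knowledge, neither half of Theorem 2 was known, nor was the transition at $\alpha=1$.

Lower bounds for one fixed distribution are also studied in [1] and in universal learning [2], [5], [10], where little-$o$ rates like the one in Remark 3 occur. Those works fix the target and typically prove lower bounds for infinitely many $n$. We keep the supremum over targets, prescribe the entropy, and require hardness at every large $n$.

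Several ingredients of the proofs are borrowed.

- Lemma 6 extends the triangular packing argument of Ullrich [18], itself inspired by Pietsch, from single points to blocks of points.
- Lemma 7 uses classical double sampling [4].
- The selection rule in Lemma 8 is in the spirit of the eluder dimension [16].
- Proposition 5 is Bakhvalov's bump argument, as used in [13].
- The spikes in Theorem 4 resemble those used in [8] for noisy data.

## II. Preliminaries

For the upper bounds, put $K=\mathcal F-\mathcal F$ and rescale so that $\|g\|_\infty\le1$ on $K$. Let $N(t)$ be the least number of balls of radius $t/3$ that cover $K$. The entropy assumption gives

$$\log N(t)\le C_0t^{-1/\alpha},\qquad 0<t\le1.\tag{1}$$

A subset of $K$ with pairwise distances at least $t$ has at most $N(t)$ elements.

For finite $X\subset\Omega$, define

$$K(X)=\{g\in K:g|_X=0\},\qquad B_t(X)=\bigcup_{g\in K(X)}\{|g|\ge t\}.$$

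We will work with

$$V_n(t)=\sup_{g\in K(X_n)}\mu(|g|\ge t),\qquad v_j(t)=2^j\,\mathbf EV_{2^j}(t),\qquad b_j(t)=2^j\,\mathbf E\mu(B_t(X_{2^j})).$$

Clearly $v_j(t)\le b_j(t)$. Since $K$ is compact, the suprema and packing numbers used below are upper semicontinuous in the sites, hence measurable.

Sums over $t$ always run over $\{1,\frac12,\frac14,\dots\}$. From $g^2\le4\sum_tt^2\mathbf 1_{\{|g|\ge t\}}$ we obtain

$$2^j\Delta_{2^j}^2\le4\sum_tt^2v_j(t).\tag{2}$$

We also need two elementary estimates:

$$v_j(t)\le\min\{2^j,\,1+\log N(t)\},\qquad\sum_{j\ge0}b_j(t)\le2N(t).\tag{3}$$

To prove them, associate the set $A_h=\{|h|\ge2t/3\}$ with each center $h$ of the cover. If $\|g-h\|_\infty\le t/3$, then $\{|g|\ge t\}\subset A_h\subset\{g\ne0\}$. So for $g\in K(X_n)$, the set $\{|g|\ge t\}$ lies in some $A_h$ that the sample misses. A union bound gives $\mathbf P(nV_n(t)>z)\le N(t)e^{-z}$, and integration gives the first estimate. The second follows because a set of mass $p$ contributes at most

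$$\sum_{j\ge0}2^jp(1-p)^{2^j}\le2\sum_{n\ge1}p(1-p)^n\le2.$$

All our lower bounds on $s_n$ use the following standard fact.

**Proposition 5.** *Suppose that the sets $\{\phi_i\ne0\}$, $i\le k$, are disjoint and have mass at most $1/(2n)$. If all sums $\sum_i\pm\phi_i$ lie in $\mathcal F$, then $s_n\ge R/2$, where $R^2=\sum_i\|\phi_i\|_{\mathrm L^2_\mu}^2$.*

*Proof.* Choose the signs independently and uniformly. Let $h$ be the sum of the terms that vanish on $X_n$. Given the data, $h$ is symmetrically distributed, so every estimator has average error at least $\mathbf E\|h\|_{\mathrm L^2_\mu}\ge\mathbf E\|h\|_{\mathrm L^2_\mu}^2/R$. Each term belongs to $h$ with probability at least $1/2$. □

For nonatomic $\mu$, there is a continuous map $\Theta:\Omega\to[0,1]$ that carries $\mu$ to Lebesgue measure. Indeed, Fubini's theorem shows that $e\cdot x$ has no atoms for almost every $e\in\mathbb R^d$, and we compose such a projection with its distribution function.

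Now let positive numbers $p_\nu$ with $\sum_\nu p_\nu\le1$ be given. Composing $\Theta$ with hat functions on disjoint intervals of these lengths gives *bumps of mass $p_\nu$*. These are continuous functions with disjoint nonzero sets and

$$\|\phi_\nu\|_\infty=1,\qquad\mu(\phi_\nu\ne0)=p_\nu,\qquad\|\phi_\nu\|^2_{\mathrm L^2_\mu}=p_\nu/3.$$

The map $c\mapsto\sum_\nu c_\nu\phi_\nu$ embeds $c_0$ isometrically in $\mathrm C(\Omega)$. We may therefore specify a class by its coefficients.

## III. Main Results

We begin with three lemmas that exploit convexity. Assume that $K$ is the unit ball of a norm of type $q$, that is, for some $T\ge1$,

$$\mathbf E\Big\|\sum_i\xi_ig_i\Big\|_K\le T\Big(\sum_i\|g_i\|_K^q\Big)^{1/q},$$

where the $\xi_i$ are independent random signs. This holds in setting (b). With $q=T=1$, it holds for every convex $\mathcal F$, symmetric or not. We assume $\beta:=\alpha-1/q>0$ and $0<t\le1$.

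**Lemma 6.** *Let $Y_1,\dots,Y_m\subset\Omega$ and $P_1,\dots,P_m\subset K$ be finite and nonempty. Suppose that the members of $P_i$ vanish on $Y_1\cup\dots\cup Y_{i-1}$, and that any two of them differ by at least $t$ somewhere on $Y_i$. Then*

$$\sum_{i\le m}\log|P_i|\lesssim(m^{1/q}/t)^{1/\alpha}.$$

*Proof.* Consider the sums $S=g_1+\dots+g_m$ with $g_i\in P_i$. If two tuples first differ at index $i$, their sums differ by at least $t$ somewhere on $Y_i$, because all later terms vanish there.

Choose the tuple uniformly at random. Symmetrization gives $\mathbf E\|S-\mathbf ES\|_K\le2Tm^{1/q}$. By Markov's inequality, $(S-\mathbf ES)/(4Tm^{1/q})\in K$ for at least half of the tuples. Hence $\prod_i|P_i|\le2N(t/(4Tm^{1/q}))$, and (1) finishes the proof. □

The next lemma says that different sample sizes draw on a common entropy budget.

**Lemma 7.** *For every set $J$ of $m$ indices,*

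$$\sum_{j\in J}v_j(t)\lesssim m+(m^{1/q}/t)^{1/\alpha}.$$

*Proof.* Since $v_0(t)\le1$, it suffices to consider $j\ge1$. Put $r=2^{j-1}$ and $Y_j=\{x_{r+1},\dots,x_{3r}\}$. Let $P_j$ be a largest subset of $K(X_r)$ whose members pairwise differ by at least $t/3$ somewhere on $Y_j$. Every $g\in K(X_r)$ is then within $t/3$ of some $h\in P_j$ on $Y_j$. Define

$$Z=\max_{g\in K(X_{2r})}\#\{i:2r<i\le3r,\ |g(x_i)|\ge t\}.$$

Conditioning on the first $2r$ sites gives $\mathbf EZ\ge r\,\mathbf EV_{2r}(t)=v_j(t)/2$.

Exchange $x_{r+i}$ and $x_{2r+i}$ with probability $1/2$, independently for $1\le i\le r$. This preserves the law of the sample and leaves $X_r$ and $Y_j$ unchanged, so we may keep $P_j$. Suppose that $Z\ge k$ after the exchanges. Then some $h\in P_j$ satisfies $|h|\ge2t/3$ at none of the positions $r+1,\dots,2r$ and at $k$ or more of the positions $2r+1,\dots,3r$.

For fixed sites and fixed $h$, this event is impossible or prescribes at least $k$ of the coin tosses. Given the sites, $Z\ge k$ thus has probability at most $\min\{1,|P_j|2^{-k}\}$. Summing over $k\ge1$ yields

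$$v_j(t)\le4+2\,\mathbf E\log_2|P_j|.$$

If $j'\ge j+2$, then $2^{j'-1}\ge4r$, so the members of $P_{j'}$ vanish on $Y_j$. Apply Lemma 6, with $t/3$, separately to the even and the odd indices in $J$, and take expectations. □

When $t$ is large, the term $m$ in Lemma 7 is too crude. We then use the following estimate.

**Lemma 8.** *For each fixed $L=2^\ell$ with $\ell\in\mathbb N$,*

$$\sum_{j\ge0}v_j(t)^{1/L}\lesssim t^{-1/\beta}.$$

*Proof.* Put $X_0'=\emptyset$. Let $X_n'=X_{n-1}'\cup\{x_n\}$ if $x_n\in B_t(X_{n-1}')$, and let $X_n'=X_{n-1}'$ otherwise. Suppose that the points $z_1,\dots,z_m$ are retained in this order. For each $i$, some $g_i\in K$ vanishes at $z_1,\dots,z_{i-1}$ and has $|g_i(z_i)|\ge t$. Lemma 6, with $Y_i=\{z_i\}$ and $P_i=\{0,g_i\}$, gives $m\lesssim(m^{1/q}/t)^{1/\alpha}$. Thus at most $M\asymp t^{-1/\beta}$ points are ever retained.

The sequence $\pi_n=\mu(B_t(X_n'))$ is nonincreasing, takes at most $M+1$ values, and satisfies $V_n(t)\le\pi_n$. Moreover, $\pi_n$ is the conditional probability of retaining $x_{n+1}$. For $y_j=2^j\pi_{2^j}$, it follows that

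$$\mathbf E\sum_jy_j\le2\,\mathbf E\sum_{n\ge1}\pi_n\le2M.$$

If $y_j>1$, then $y_j^{1/L}\le y_j$. The terms $y_j^{1/L}\le1$ that share one value of $\pi_{2^j}$ form a geometric progression, with sum at most $(1-2^{-1/L})^{-1}$. Therefore

$$\sum_j\mathbf E\,y_j^{1/L}\lesssim t^{-1/\beta}.\tag{4}$$

Split a sample of size $Ln$ into $L$ independent samples of size $n$. The quantity $V_{Ln}(t)$ is at most each of the $L$ corresponding copies of $V_n(t)$, hence at most their geometric mean. Independence gives $\mathbf EV_{Ln}(t)\le(\mathbf E\pi_n^{1/L})^L$, and so

$$v_{j+\ell}(t)^{1/L}\le L^{1/L}\,\mathbf E\,y_j^{1/L}.$$

Now use (4) and the trivial bound $v_j(t)\le L$ for $j<\ell$. □

### A. Proof of Theorem 2(i)

Fix a set $J$ of $m$ indices. We must show that $\min_{j\in J}a_j\lesssim w_m$.

*Setting (a).* Let

$$\tau=\min\{1,(2C_0/\log(m+1))^\alpha\}.\tag{5}$$

By (1), $N(t)\lesssim\sqrt m$ for $\tau\le t\le1$. In (2), use the first estimate of (3) for $t\le\tau$ and the second for $t>\tau$. This gives

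$$\frac1m\sum_{j\in J}2^j\Delta_{2^j}^2\lesssim\sum_{t\le\tau}t^{2-1/\alpha}+m^{-1/2}\lesssim(\log(m+1))^{1-2\alpha}.$$

*Setting (b).* Let $\tau=m^{-\beta}=w_m$, and split the sum in (2) into

$$S_j=\sum_{t\le\tau}t^2v_j(t),\qquad R_j=\sum_{t>\tau}t^2v_j(t).$$

We have $(m^{1/q}/t)^{1/\alpha}=m(\tau/t)^{1/\alpha}$ and $\alpha>1/2$. Lemma 7 therefore gives

$$\frac1m\sum_{j\in J}S_j\lesssim\sum_{t\le\tau}t^2(\tau/t)^{1/\alpha}\lesssim\tau^2.$$

Fix a power of two $L>\max\{1,2\beta\}$. By Lemma 8 and the subadditivity of $x\mapsto x^{1/L}$,

$$\frac1m\sum_{j\in J}R_j^{1/L}\lesssim\frac1m\sum_{t>\tau}t^{2/L-1/\beta}\lesssim\tau^{2/L}.$$

Applying Jensen's inequality to the first bound and adding the second, we see that the average of $(S_j+R_j)^{1/L}$ over $J$ is $O(\tau^{2/L})$. Hence some $j\in J$ has $2^j\Delta_{2^j}^2\lesssim\tau^2$.

*Setting (c).* Let $\mathcal F$ be the unit ball of $\mathcal H$, and let $\kappa_x\in\mathcal H$ represent evaluation at $x$. Let $Q_i$ be the orthogonal projection onto the functions that vanish on $X_i$. The minimum-norm interpolant $\widehat f_i$ has error $e_i=Q_if_0$, so

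$$e_i(x)=\langle f_0,Q_i\kappa_x\rangle,\qquad|e_i(x)|\le1.$$

Take $\tau$ from (5), and put $B=B_\tau(X_n)$. Since $\mathcal F\subset K$, for $i\ge n$ and $x\notin B$ we have

$$\|Q_i\kappa_x\|_{\mathcal H}=\max\{|g(x)|:g\in\mathcal F,\ g|_{X_i}=0\}\le\tau.$$

The vectors $Q_i\kappa_{x_{i+1}}$ are mutually orthogonal. Bessel's inequality gives

$$\sum_{i=n}^{2n-1}e_i(x_{i+1})^2\,\mathbf 1_{\{x_{i+1}\notin B\}}\le\tau^2.$$

Take expectations and use the independence of $x_{i+1}$ from $(e_i,B)$. By Jensen's inequality, the estimator $n^{-1}\sum_{i=n}^{2n-1}\widehat f_i$ has mean squared error at most $\tau^2/n+\mathbf E\mu(B)$. Thus $a_{j+1}^2\le2\tau^2+2b_j(\tau)$. Since $a_0\le1$, (3) yields

$$\frac1m\sum_{j\in J}a_j^2\lesssim\tau^2+\frac{N(\tau)}m\lesssim(\log(m+1))^{-2\alpha}.\qquad\square$$

### B. Proof of Theorem 2(ii)

We may assume $u_m^*\le w_m$. As $u_j\to0$, its positive terms can be listed in nonincreasing order. Let $m_j$ be the smaller of $j+1$ and the position of $u_j$ in this list, with $m_j=j+1$ if $u_j=0$. Then $u_j\le w_{m_j}$, and $(m_j)$ takes each value at most twice. Put $k_j=\lceil\log_2(m_j+1)\rceil$, so that

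$$\sum_j4^{-k_j}\le2.\tag{6}$$

Every integer $k\ge1$ occurs among the $k_j$. Indeed, at least $2^k-1$ indices have $m_j\le2^k-1$, while at most $2^k-2$ have $m_j\le2^{k-1}-1$.

**Lemma 9.** *Let $\alpha>0$, assume (6), and let $I_j\subset\{k_j,k_j+1,\dots\}$ be finite and nonempty. Then*

$$\mathcal B=\Big\{(c_{ji})_{j\ge0,\,i\in I_j}:\ \sum_j\max_{i\in I_j}\,i\,|c_{ji}|^{1/\alpha}\le1\Big\}$$

*is a compact star-shaped subset of $c_0$ with $\varepsilon_n(\mathcal B)\lesssim n^{-\alpha}$. It is a Banach ball if $\alpha\le1$.*

*Proof.* The set is closed and star-shaped, and it lies in $c_0$ because $|c_{ji}|\le k_j^{-\alpha}\to0$. For $\alpha\le1$, it is the unit ball of an $\ell^{1/\alpha}$-sum of weighted $\ell^\infty$ spaces.

Rounding toward zero shows that its $\varepsilon$-covering number is at most the number of integer arrays $z\in\varepsilon^{-1}\mathcal B$. Assign to block $j$ the cost $l_j=\lceil\max_ii|z_{ji}|^{1/\alpha}\rceil$. A nonzero block costs at least $k_j$, and $\sum_jl_j\le R:=2\varepsilon^{-1/\alpha}$. With $\Lambda=3e^\alpha$, the number of possible blocks of cost $l$ is at most

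$$\prod_{i\le l}3(l/i)^\alpha\le\Lambda^l.$$

Weighting each array by $(4\Lambda)^{R-\sum_jl_j}\ge1$ bounds the number of arrays by

$$(4\Lambda)^R\prod_j\Big(1+\sum_{l\ge k_j}4^{-l}\Big)\le e^3(4\Lambda)^R.$$

This proves the entropy bound and compactness. □

*Setting (a).* Take $\mathcal F=\mathcal B$ with $I_j=\{k_j,\dots,2k_j-1\}$. Give each bump in block $j$ the mass $c2^{-j}$, where $0<c\le1/2$ is small enough that the masses sum to at most one. This is possible because $k_j\le j+1$. Proposition 5, applied to block $j$, gives

$$a_j^2\gtrsim\sum_{i\in I_j}i^{-2\alpha}\asymp k_j^{1-2\alpha}\gtrsim u_j^2.\tag{7}$$

For every $k$, some block contains a $k$-dimensional cube of half-side $(2k)^{-\alpha}$. Its $2^k$ vertices show that $\varepsilon_{k-1}(\mathcal F)\ge(2k)^{-\alpha}$.

In the other two settings, we use one bump of mass $2^{-j-1}$ for each $j$, and take

$$\mathcal F=\Big\{c:\sum_j|c_j/\sigma_j|^q\le1\Big\}.\tag{8}$$

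Proposition 5 gives $a_j\gtrsim\sigma_j$. We will choose $\sigma_j\asymp w_{m_j}$, so that only the entropy remains to be checked.

*Setting (b).* Let $\sigma_j=m_j^{1/q-\alpha}$ and $\gamma=\alpha q-1>0$. An integer sequence $z\in\varepsilon^{-1}\mathcal F$ satisfies $\sum_jm_j^\gamma|z_j|\le\varepsilon^{-q}$. Recall that $\sum_{z\in\mathbb Z}e^{-x|z|}=\coth(x/2)$. For any $\lambda>0$, the logarithm of the number of such sequences is therefore at most

$$\lambda\varepsilon^{-q}+2\int_0^\infty\log\coth(\lambda x^\gamma/2)\,\mathrm dx=\lambda\varepsilon^{-q}+C_\gamma\lambda^{-1/\gamma}.$$

Choosing $\lambda=\varepsilon^{\gamma/\alpha}$ and rounding toward zero gives $\varepsilon_n(\mathcal F)\lesssim n^{-\alpha}$. Conversely, $m_j\le k$ for $j<k$. Hence $\mathcal F$ contains the cube $[-k^{-\alpha},k^{-\alpha}]^k$, and $\varepsilon_{k-1}(\mathcal F)\ge k^{-\alpha}$.

*Setting (c).* Let $q=2$ and $\sigma_j=k_j^{-\alpha}$. Since $1/\alpha\ge2$, the class (8) lies in the set $\mathcal B$ with $I_j=\{k_j\}$. Lemma 9 gives the upper entropy bound. The $2^k-1$ indices $j\le2^k-2$ have $\sigma_j\ge k^{-\alpha}$. The corresponding functions $k^{-\alpha}\phi_j$, together with $0$, show that $\varepsilon_{k-1}(\mathcal F)\ge k^{-\alpha}/2$. □

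### C. Proof of Theorem 1

Settings (a)–(c) cover the entries with $\rho_n=o(n^{-1/2})$, and there $\rho_{2^j}\asymp2^{-j/2}w_j$. Fewer than $m/2$ indices have $a_j>a^*_{\lceil m/2\rceil}$, and $w_{\lceil m/2\rceil}\asymp w_j$ for $m<j\le2m$. This proves (i). For (ii), apply Theorem 2(ii) with $u_j=w_{j+1}$ and use the monotonicity of $s_n$.

It remains to treat the first two families for $\alpha\le1/2$. By (1)–(3),

$$2^j\Delta_{2^j}^2\lesssim\sum_tt^2\min\{2^j,t^{-1/\alpha}\}\lesssim\begin{cases}2^{j(1-2\alpha)},&\alpha<1/2,\\ j+1,&\alpha=1/2.\end{cases}$$

Monotonicity gives (i) for all $n\ge2$.

For $\alpha=1/2$, repeat the construction of setting (a) with $m_j=j+1$ and $I_j=[k_j,2^{1+j/2}k_j)\cap\mathbb N$. The masses remain summable, and both entropy bounds are unchanged. The first inequality of (7) now gives $a_j^2\gtrsim j+1$.

For $\alpha<1/2$, compose the unit ball of the Hölder space $\mathrm C^\alpha[0,1]$ with $\Theta$. The entropy numbers of this Banach ball have order $n^{-\alpha}$ [11]. For a small $c>0$, it contains all signed sums of $2n$ bumps of mass $1/(2n)$ and height $cn^{-\alpha}$. Proposition 5 gives $s_n\gtrsim n^{-\alpha}$. □

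### D. Proof of Theorem 4

Take the weights $\sigma_j\le1$ from (8), with $q=2$ and $m_j=j+1$. Set

$$p_j=\frac1{4(j+1)^2},\qquad M_j=\lceil4^{j+1}e^{2^j}\rceil,\qquad\eta_j=2^{-j-2}e^{-M_j}.$$

Choose bumps $\phi_j$ of mass $2^{-j-2}$ and bumps $\psi_{ji}$, $1\le i\le M_j$, of mass $p_j/M_j$. The total mass is less than one. Let $\mathcal F$ be the unit ball of the Hilbert space of functions

$$f=\sum_j\sigma_j\theta_j\phi_j+\sum_{j,i}\eta_j(\theta_j+2^{j+1}c_{ji})\psi_{ji},\qquad\|f\|^2=\sum_j\theta_j^2+\sum_{j,i}c_{ji}^2.$$

The parameters are uniquely determined by $f$.

*Entropy.* The first sum ranges over a copy of (8), and discarding the second sum does not increase distances. Block $j$ of the second sum has $M_j$ coefficients, each of size at most $e^{-M_j}$. Only $O(\log(1/\varepsilon))$ of these coordinates can exceed $\varepsilon$, so the second sum has metric entropy $O(\log^2(1/\varepsilon))$. Hence $\varepsilon_n(\mathcal F)\asymp n^{-\alpha}$. As the image of a closed Hilbert ball under a compact operator, $\mathcal F$ is compact.

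*Minimum-norm interpolation.* Choose $j$ with $2^{j-1}<n\le2^j$. Let $f_0$ have $\theta_j=1$ and all other parameters zero. With probability at least $1/2$, the sample misses $\phi_j$. The data are then matched by taking $c_{ji}=2^{-j-1}$ for each visited $\psi_{ji}$ and all other parameters zero. This interpolant has norm at most $1/2$, so $\widehat f_n$ has $|\widehat\theta_j|\le1/2$. Its error is thus at least $\sigma_j\|\phi_j\|_{\mathrm L^2_\mu}/2\asymp\rho_n$.

*A better estimator.* The coefficient of every visited bump is known exactly. Estimate the coefficient of each unvisited $\psi_{ji}$ by zero. If $\phi_j$ is unvisited, estimate $\theta_j$ by the value $\theta_j+2^{j+1}c_{ji}$ read from the first visited $\psi_{ji}$, or by zero if there is none.

Given that $\phi_j$ is unvisited and some $\psi_{ji}$ is visited, this first index $i$ is uniformly distributed. The conditional mean squared error for $\theta_j$ is therefore at most $4^{j+1}/M_j\le e^{-2^j}$. Consequently,

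$$s_n^2\le\sum_j2^{-j}e^{-2^j-n2^{-j-2}}+\sum_j2^{-j}e^{-np_j}+\sum_jp_je^{-2M_j-np_j/M_j}.$$

The arithmetic–geometric mean inequality, together with $p_j\ge1/M_j$, gives

$$2^j+n2^{-j-2}\ge\sqrt n,\qquad2M_j+np_j/M_j\ge3n^{1/3}.$$

These bound the first and third sums. Splitting the second at $j=n^{1/3}$ shows that it is $O(e^{-cn^{1/3}})$. □

## IV. Discussion and Applications

Theorem 1 and Remark 3 show that the bound $n^{-\alpha/(2\alpha+1)}$ is too large by a power of $n$ for every class satisfying its hypothesis.

The set in Lemma 9 explains the two finer phenomena. Being hard at all sizes up to $n$ requires about $\log n$ blocks. Naming one block costs about $\log\log n$ bits, and this produces the iterated logarithm. The set is convex exactly when $\alpha\le1$. For $\alpha>1$, a convex class must also contain averages across blocks, and Lemma 6 shows that these cost too much entropy.

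The extremal behavior also occurs for the Sobolev balls considered in [15], provided that we choose the measure.

**Corollary 10.** *Let $\mathcal F$ be the unit ball of $\mathrm W^{s,q}((0,1)^d)$, where $1<q\le2$ and $s>d/q$ is an integer. Put $\rho_n=n^{-1/2}(\log n)^{1/q-s/d}$. Then $\liminf_ns_n/\rho_n$ is finite for every $\mu$ and positive for some $\mu$.*

*Proof.* The space has type $q$, and $\varepsilon_n(\mathcal F)\asymp n^{-s/d}$ by [3]. Theorem 2(i) gives the first claim.

For the second, list the interior dyadic grid points from coarse to fine as $z_1,z_2,\dots$. Then $|z_m-z_i|\ge cm^{-1/d}$ for $i<m$. Let $\mu=\sum_m2^{-m}\delta_{z_m}$. By scaling, $\mathcal F$ contains a smooth function that has value $c'm^{1/q-s/d}$ at $z_m$ and vanishes at $z_1,\dots,z_{m-1}$. Its nonzero set has mass at most $2^{1-m}$. Proposition 5 gives $s_{2^{m-2}}\gtrsim2^{-m/2}m^{1/q-s/d}$, and monotonicity completes the proof. □

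## V. Conclusion and Future Work

We determined the slowest decay of averaged sampling numbers that polynomial uniform-norm entropy allows, for star-shaped classes, Banach balls and Hilbert balls. Wherever that rate is below $n^{-1/2}$, a rearrangement condition describes all possible lower bounds.

Two cases remain open. For general spaces of type $q>1$, we have not found the exact rate when $\alpha\le1/q$. For Sobolev balls with $q>2$, the lower bound of Corollary 10 persists, but type $2$ alone does not give a matching upper bound.
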